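# Curvature-Free Optimal Complexity for Minimax Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax problems that are nonconvex in a variable on a Riemannian manifold and strongly concave in a Euclidean variable, with condition number $\kappa$. Huang and Gao find an $\epsilon$-stationary point of the primal function with $O(\kappa^2\epsilon^{-2})$ exact gradients, $O(\kappa^4\epsilon^{-4})$ stochastic gradients, or $\tilde O(\kappa^4\epsilon^{-3})$ stochastic gradients with variance reduction. We lower the three leading terms to $O(\sqrt\kappa\log(2\kappa)\epsilon^{-2})$, $O(\kappa\epsilon^{-4})$ and $O(\kappa^{3/2}\epsilon^{-3})$. The stochastic bounds also contain a term $O(\kappa^2\epsilon^{-2})$, which is unavoidable. Apart from a warm start, they match the Euclidean lower bounds up to universal constants, and the deterministic bound does so up to $\log(2\kappa)$. No bound on curvature, injectivity radius or dual diameter is assumed. Acceleration is obtained by placing the primal iterates on a binary tree of retractions, with step sizes chosen so that the geometric errors are absorbed at every level.

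## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold and $\mathcal Y\subseteq\mathbb R^n$ a nonempty closed convex set. Our subject is the problem

$$\min_{x\in\mathcal M}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\kappa=L/\mu$. No convexity in $x$ is assumed. In the stochastic version, $f=\mathbb E_\xi f(\cdot,\cdot;\xi)$ and only sampled gradients are available. Two applications from Huang and Gao [1] show why the dependence on $\kappa$ matters.

**1) Robust training with orthonormal weights.** The weights lie on Stiefel manifolds, and an adversary chooses a regularized mixture of attacks.

**2) Distributionally robust optimization on manifolds.** An adversary reweights the data and pays a penalty for leaving the uniform distribution.

In both cases $\mu$ is the weight of a penalty, so a strong adversary means a large $\kappa$.

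In Euclidean space the optimal powers of $\kappa$ are now known. The methods that attain them add a quadratic in $x$ and use the resulting convex-concave structure. On a manifold, such a reduction requires control of the geometry. We know of no earlier result that attains these powers on general manifolds.

| Oracle | Manifold [1] | Euclidean upper bound | Euclidean lower bound | Manifold, this paper |
|---|---|---|---|---|
| Exact | $\kappa^2\epsilon^{-2}$ | $\tilde O(\sqrt\kappa\epsilon^{-2})$ [2,3] | $\sqrt\kappa\epsilon^{-2}$ [3,4] | $\sqrt\kappa\log(2\kappa)\epsilon^{-2}$ |
| Bounded variance | $\kappa^4\epsilon^{-4}$ | $\kappa\epsilon^{-4}$ [6]† | $\kappa\epsilon^{-4}$ [10,11] | $\kappa\epsilon^{-4}$ |
| Mean-square smooth | $\tilde O(\kappa^4\epsilon^{-3})$ | $\kappa^3\epsilon^{-3}$ [5], $\kappa^{3/2}\epsilon^{-3}$ [7]† | $\kappa^{3/2}\epsilon^{-3}$ [10] | $\kappa^{3/2}\epsilon^{-3}$ |

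*Leading terms as $\epsilon\to0$. Results marked † use the gradient of a Moreau envelope in place of the gradient of $\Phi$.*

The **contributions** are the following.

1. An accelerated method has deterministic complexity within a factor $\log(2\kappa)$ of the Euclidean lower bound, with no geometric constant (Theorem 1).
2. A simpler method has the optimal complexity under bounded variance (Theorem 2).
3. Its variance-reduced version has the optimal complexity under mean-square smoothness (Theorem 3). This improves the leading term of the main result of [1] by a factor $\kappa^{5/2}$ and removes its logarithm.
4. All guarantees concern $\operatorname{grad}\Phi$ itself, and the additive cost of this criterion is sharp (Theorem 4).

## 2 Related Works

### 2.1 Minimax Optimization

Proximal schemes give the Euclidean rate $\tilde O(\sqrt\kappa\epsilon^{-2})$ [2,3], and lower bounds appear in [3,4]. For stochastic problems, SREDA [5] needs $O(\kappa^3\epsilon^{-3})$ samples to make $\nabla\Phi$ small. For the Moreau envelope, SAPD+ [6] needs $O(\kappa\epsilon^{-4})$ and VR-SPDE [7] needs $O(\kappa^{3/2}\epsilon^{-3})$. A final proximal solve is used in [8] to pass from a weaker stationarity notion to the gradient of $\Phi$.

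Stochastic lower bounds were proved in [10,11,12], and [9] studies the sharp Euclidean complexity with fresh samples. We claim no novelty for the Euclidean cases of Theorems 1 and 2, or for the elementary argument behind Theorem 4. We have not seen the full bound of Theorem 3 for the gradient of $\Phi$ even in Euclidean space, although its leading order is that of [7].

### 2.2 Riemannian Manifold Optimization

Work after [1] includes decentralized methods on the Stiefel manifold [13], adaptive methods with both variables on manifolds [14], and methods for linear or merely concave inner problems [15,16,17].

The closest work to our accelerated method is that of Chen, Deng and Wang [18]. They combine dual momentum with a regularized primal response and obtain $O(\epsilon^{-3})$ for deterministic nonconvex-concave problems. They require a compact embedded manifold and a compact dual set, and their regularization depends on the reach of the manifold.

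Accelerated methods for geodesically convex-concave problems [19] and for nonconvex minimization [21] use curvature bounds. For geodesically convex minimization, negative curvature can prevent acceleration [22]. Curvature-independent rates for Riemannian gradient descent in games were obtained in [20].

**Notations.** $\mathcal P_{\mathcal Y}$ is the projection onto $\mathcal Y$, and $\operatorname{avg}_t=\frac1T\sum_{t=1}^T$. We write $y^*(x)$ for the maximizer in (1). In our results, $O(\cdot)$ hides universal constants only. We fix $H=10^4$ and $\theta=1/64$, without trying to optimize them.

## 3 Preliminaries

Let $R$ be a retraction defined on all of $T\mathcal M$. Let $\mathcal T_u:T_x\mathcal M\to T_{R_x(u)}\mathcal M$ be an isometric vector transport, with $\mathcal T_0$ the identity. The function $f$ is continuously differentiable. The assumptions below are imposed for all $x\in\mathcal M$, $u\in T_x\mathcal M$ and $y,y'\in\mathcal Y$, with $x'=R_x(u)$.

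**Assumption 1.**
$$\|\operatorname{grad}_xf(x',y')-\mathcal T_u\operatorname{grad}_xf(x,y)\|^2+\|\nabla_yf(x',y')-\nabla_yf(x,y)\|^2\le L^2(\|u\|^2+\|y'-y\|^2).$$

**Assumption 2.** $|f(x',y)-f(x,y)-\langle\operatorname{grad}_xf(x,y),u\rangle|\le\frac L2\|u\|^2$.

**Assumption 3.** The function $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, where $0<\mu\le L$.

**Assumption 4.** The starting point satisfies $\Phi(x^{\rm in})-\inf\Phi\le\Delta$ and $\Phi(x^{\rm in})-f(x^{\rm in},y^{\rm in})\le\Delta_y$.

**Assumption 5.** An oracle call returns $(\operatorname{grad}_xf(x,y;\xi),\nabla_yf(x,y;\xi))$. This pair is unbiased and has variance at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.

**Assumption 6** (for variance reduction only). One sample can be evaluated at two points. The inequality of Assumption 1 holds for the sampled gradients after taking $\mathbb E_\xi$ of its left side.

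Huang and Gao assume four blockwise Lipschitz bounds $L_{ij}$ for every sample, on a compact subset of $\mathcal M$. We take such bounds to hold on all of $\mathcal M$, which need not be compact. They then imply Assumptions 1 and 6 with $L=2\max L_{ij}$. The theorems of [1] also assume $\Delta_y=0$.

Assumption 2 replaces the retraction smoothness of $\Phi$ assumed in [1]. For counting oracle calls it can be dropped, in the following sense.

**Proposition 1.** Let $\mathcal M$ be complete, let $R$ and $\mathcal T$ be smooth, and let $f$ and the sample functions be $C^2$. There is a pair $(\tilde R,\tilde{\mathcal T})$, depending only on $(R,\mathcal T)$, such that Assumption 1 for $(R,\mathcal T)$ implies Assumptions 1 and 2 for $(\tilde R,\tilde{\mathcal T})$ with the same $L$. Assumption 6 carries over as well.

**Frames.** We express all tangent vectors in the single space $\mathcal E=T_{x^{\rm in}}\mathcal M$, using a discrete form of Cartan's development. A *frame* is a pair $s=(x,Q)$, where $Q:\mathcal E\to T_x\mathcal M$ is a linear isometry. A *move* $u\in\mathcal E$ takes it to

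$$s\oplus u=(R_x(Qu),\ \mathcal T_{Qu}Q).$$

Successive moves are applied from left to right, and they need not commute. We write $f(s,y)$, $\Phi(s)$ and $y^*(s)$ for the values at $x$, and put

$$g(s,y)=Q^{-1}\operatorname{grad}_xf(x,y),\qquad h(s,y)=\nabla_yf(x,y),\qquad G=(g,h).$$

Assumption 1 now reads $\|G(s\oplus u,y')-G(s,y)\|^2\le L^2(\|u\|^2+\|y'-y\|^2)$.

## 4 Riemannian Gradient-Based Methods

We call the basic method Riemannian proximal response ascent (RPRA). Its dyadic variant is Dy-RPRA and its variance-reduced variant is VR-RPRA.

### 4.1 RPRA and Dy-RPRA Algorithms

The inner routine acts on a triple $(s,y,p)$, where $p\in\mathcal E$ plays the role of the gradient of a proximal term. Each occurrence of $\hat g$ or $\hat h$ denotes an estimate computed from new samples.

> **Algorithm 1: Step$(s,y_0,p;\rho)$**
>
> Set $z_0=y_0$ and $\eta=1/(4L\tau)$. For $t=1,\dots,T$:
>
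> 1. $w_t=(1-\tau)y_{t-1}+\tau z_{t-1}$.
> 2. Compute a *response* $s_t$, reached from $s$ by a sequence of moves. Let $u_t$ be their sum and $\ell_t$ the sum of their norms.
> 3. $z_t=\mathcal P_{\mathcal Y}(z_{t-1}+\eta\hat h(s_t,w_t))$ and $y_t=(1-\tau)y_{t-1}+\tau z_t$.
>
> With $u=\operatorname{avg}_tu_t$, return $(s_+,y_+,p_+)=(s\oplus u,\ \operatorname{avg}_ty_t,\ p+\rho u)$.

There are two response rules. Each has a threshold $\rho_*$ and is used with $\rho\ge\rho_*$.

**Direct response (RPRA).** Take $\tau=1$, $T=\lceil H\kappa\rceil$ and $\rho_*=HL$. The response is a single move:

$$u_t=-(\hat g(s,w_t)+p)/\rho,\qquad s_t=s\oplus u_t.$$

**Dyadic response (Dy-RPRA).** Take $\tau=1/(2\sqrt\kappa)$, and let $T=2^m$ be the least power of two with $\tau T\ge H$. Set

$$\gamma=H^2L,\qquad \rho_*=H^4L+(m+1)\gamma,\qquad \lambda_j=\rho-(m-j)\gamma\quad(0\le j\le m).$$

A *block* of level $j$ is a set $I=\{a+1,\dots,b\}\subseteq\{1,\dots,T\}$ with $b-a=2^j$ and $2^j\mid a$. Each block has a base frame $o_I$ and a move $v_I$, defined as follows.

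- The root $\{1,\dots,T\}$ has base $s\oplus v_\circ$, where $v_\circ=-(\hat g(s,y_0)+p)/\rho$.
- If $j\ge1$, let $c=(a+b)/2$. The left half $I'$ has base $o_I$. After iteration $c$, compute
$$v_I=-(\hat g(o_I,y_c)-\hat g(o_I,y_a))/\lambda_j.$$
The right half $I''$ has base $o_I\oplus v_I$.
- If $I=\{t\}$, compute in iteration $t$
$$v_I=-(\hat g(o_I,w_t)-\hat g(o_I,y_{t-1}))/\lambda_0,\qquad s_t=o_I\oplus v_I.$$

There are $2T-1$ blocks, so a call uses at most $5T$ estimates under either rule.

For $\nu>0$, a **$\nu$-step** is a call in which each estimate is the mean of $1+\lfloor\sigma^2/(\tau L\nu)\rfloor$ samples. Since $T/\tau=O(\kappa)$, its cost is

$$O\big(T+\sigma^2/(\mu\nu)\big).\tag{2}$$

The procedure **Refine$(s,y;A,J)$** starts at $(s,y,0)$. For $j=1,\dots,J$, it applies an $(A4^{-j}/2)$-step with $\rho=\rho_*$ to the current triple.

> **Algorithm 2: RPRA and Dy-RPRA**
>
> Set $\nu=\epsilon^2/(H\rho_*)$, $K=\lceil\Delta/\nu+\log_2\kappa\rceil$ and $s^0=(x^{\rm in},\mathrm{id})$.
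>
> 1. *Warm start.* Run Refine$(s^0,y^{\rm in};\Delta+\Delta_y,\lceil\log_4(1+\Delta_y/\Delta)\rceil)$ with the dyadic rule on the function $(x,y)\mapsto f(x^{\rm in},y)$, using $\hat g=0$. All moves vanish. Call the dual output $y^0$.
> 2. *Descent.* For $k=0,\dots,2K-1$, apply a $\nu$-step to $(s^k,y^k,0)$ with parameter $\rho_k=\rho_*\max\{1,\kappa2^{-k}\}$. Denote its output by $(s^{k+1},y^{k+1},\rho_ku^k)$.
> 3. *Refinement.* Draw $\hat k$ uniformly from $\{K+1,\dots,2K\}$. Let $J\ge0$ be the least integer with $4^J\ge\kappa L/\rho_*$. Run Refine$(s^{\hat k},y^{\hat k};116\nu,J)$ and output its final point $\hat x\in\mathcal M$.

### 4.2 VR-RPRA Algorithm

VR-RPRA differs from RPRA only in the estimates of the descent phase. Let $G_B$ denote a mean over $B$ new samples, shared by the two terms of a difference. Set

$$P=\lceil\sigma/(\epsilon\sqrt\kappa)\rceil,\quad B_1=\lceil3\sigma^2/(\mu\nu)\rceil,\quad B_2=\lceil H\kappa^2P\rceil,\quad B_3=\lceil H\kappa\rceil.$$

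Before call $k$, compute

$$\bar G^k=\begin{cases}G_{B_1}(s^k,y^k),&P\mid k,\\ \bar G^{k-1}+G_{B_2}(s^k,y^k)-G_{B_2}(s^{k-1},y^{k-1}),&\text{otherwise}.\end{cases}\tag{3}$$

Within call $k$, use

$$(\hat g,\hat h)(s',y')=\bar G^k+G_{B_3}(s',y')-G_{B_3}(s^k,y^k).\tag{4}$$

### 4.3 Novelties of the Algorithms

Several ingredients are borrowed. The outer loop is an inexact proximal method, as in [2,3,6], with a final refinement in the spirit of [8]. Linearizing in $x$ inside the maximum is the prox-linear idea [24]. The dual update is Nesterov's method in the form used by Lan [23], restarted as in [30]. Estimator (3) is SARAH/SPIDER [27,28,29], and (4) is SVRG [26].

Two features remove the geometry from the bounds.

1. Progress is measured by a function of $(s,y,p)$ that involves no distance on $\mathcal M$. We never need convexity of a squared distance or a Lipschitz gradient for $f(R_x(\cdot),y)$.
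2. A move $v$ causes a model error of order $L\|v\|^2$, and accelerated methods generally accumulate such errors [25]. In the dyadic response, $\lambda_j$ grows by $\gamma$ from one level to the next. This produces a term $-\frac\gamma4\|v_I\|^2$ for every block after its error has been absorbed. The price is $\rho_*=O(L\log2\kappa)$.

## 5 Convergence Analysis

Assumptions 1–5 are in force throughout, and all proofs are in the Appendix. Define the dual gap and the Lyapunov function

$$d(s,y)=\Phi(s)-f(s,y),\qquad \Gamma_\rho(s,y,p)=d(s,y)+\frac{\|g(s,y)+p\|^2}{2\rho}.$$

Strong concavity gives $d(s,y)\ge\frac\mu2\|y-y^*(s)\|^2$.

**Lemma 1.** (a) If $s'=s\oplus v_1\oplus\dots\oplus v_k$, $u=\sum v_i$ and $\ell=\sum\|v_i\|$, then

$$\|g(s',y)-g(s,y)\|\le L\ell,\qquad |f(s',y)-f(s,y)-\langle g(s,y),u\rangle|\le\tfrac L2\ell^2.$$

(b) The function $\Phi$ is differentiable. For $s=(x,Q)$, the vector $g^*=Q^{-1}\operatorname{grad}\Phi(x)$ satisfies

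$$\|g^*\|^2\le4\kappa L(\Phi(s)-\inf\Phi),\qquad \|g^*-g(s,y)\|^2\le2\kappa L\,d(s,y).$$

For a transition from $(s,y_0,p)$ to $(s_+,y_+,p_+)=(s\oplus u,y_+,p+\rho u)$, let $\Gamma$ and $\Gamma_+$ be the values of $\Gamma_\rho$ before and after. Put $S=\Gamma+\Gamma_+$ and $y^\sharp=y^*(s_+)$.

**Lemma 2.** If $\rho\ge8L$, then for every $u\in\mathcal E$ and $y_+\in\mathcal Y$,

$$\Phi(s_+)+\langle p,u\rangle\le\Phi(s)+\Gamma_+-\tfrac\rho4\|u\|^2,\tag{5}$$

$$\rho\|u\|^2\le8S,\qquad \mu\|y^\sharp-y_0\|^2\le4S,\qquad \mu\|y_+-y_0\|^2\le12S.\tag{6}$$

**Lemma 3.** In Algorithm 1 let $\rho\ge HL$ and $r_t=g(s,y_t)+p+\rho u_t$. Then $\Gamma_+\le Z+33S/H$, where

$$Z=\operatorname{avg}_t\Big[f(s_t,y^\sharp)-f(s_t,y_t)+L\ell_t^2+\frac{\|r_t\|^2}{2\rho}-\frac\rho2\|u_t-u\|^2\Big].$$

In Lemmas 4–6, expectations are conditional on the history before the call.

**Lemma 4.** Let $\delta_t=h(s_t,w_t)-\hat h(s_t,w_t)$. Suppose that its mean, given everything before that estimate, is a vector $e_h$ fixed at the start of the call. Put $W=\sum_t[f(s_t,y_t)-f(s_t,y_{t-1})]$. For either response rule,

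$$\begin{aligned}\mathbb E\operatorname{avg}_t[f(s_t,y^\sharp)-f(s_t,y_t)]\le{}&\mathbb E\Big[\frac{1-\tau}{\tau T}W+\frac{16S}H\Big]\\&+\mathbb E\operatorname{avg}_t\Big[\frac{3\eta}2\|\delta_t\|^2+\langle e_h,y^\sharp-z_{t-1}\rangle-\frac\mu2\|y^\sharp-w_t\|^2-\frac L{2\tau}\|y_t-w_t\|^2\Big].\end{aligned}$$

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\operatorname{grad}\Phi(\hat x)\|^2\le\epsilon^2$.

This implies the criterion $\mathbb E\|\operatorname{grad}\Phi(\hat x)\|\le\epsilon$ of [1]. From now on $0<\epsilon^2\le L\Delta$, and

$$N_0=\frac{\kappa^2\sigma^2}{\epsilon^2}+\sqrt\kappa\,\log\Big(2+\frac{\Delta_y}\Delta\Big).$$

### 5.1 Convergence Analysis of the Dy-RPRA and RPRA Algorithms

**Lemma 5.** Use the dyadic response with $\rho\ge\rho_*$ and conditionally unbiased estimates of variance at most $\varsigma^2$. Then

$$\mathbb E\Gamma_+\le\theta\Gamma+\varsigma^2/(\tau L).$$

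**Lemma 6.** Use the direct response with $\rho\ge\rho_*$. Suppose that each estimate at a point $(s\oplus v,y)$ has conditional mean $G(s\oplus v,y)-e$, with $e$ fixed at the start of the call. Suppose that its conditional variance is at most $\varsigma^2+\frac{\mu L}H(\|v\|^2+\|y-y_0\|^2)$. Then

$$\mathbb E\Gamma_+\le\theta\Gamma+\varsigma^2/L+3\|e\|^2/\mu.$$

In particular, under either rule a $\nu$-step satisfies

$$\mathbb E\Gamma_+\le\theta\Gamma+\nu.\tag{7}$$

**Theorem 1.** For every $\sigma\ge0$, Dy-RPRA returns an $\epsilon$-stationary point, and its number of oracle calls is

$$O\Big(\frac{\sqrt\kappa\log(2\kappa)L\Delta}{\epsilon^2}+\frac{\kappa\log^2(2\kappa)L\Delta\sigma^2}{\epsilon^4}+N_0\Big).$$

**Remark 1.** For $\sigma=\Delta_y=0$, the setting of Theorem 1 in [1], the whole bound is $O(\sqrt\kappa\log(2\kappa)L\Delta\epsilon^{-2})$. The Euclidean lower bound for deterministic zero-respecting methods is $\Omega(\sqrt\kappa L\Delta\epsilon^{-2})$ [4].

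**Theorem 2.** If $\epsilon\le\sigma$, RPRA returns an $\epsilon$-stationary point, and its number of oracle calls is

$$O\Big(\frac{\kappa L\Delta\sigma^2}{\epsilon^4}+N_0\Big).$$

### 5.2 Convergence Analysis of the VR-RPRA Algorithm

**Theorem 3.** If Assumption 6 also holds and $\epsilon\le\sigma/\sqrt\kappa$, VR-RPRA returns an $\epsilon$-stationary point, and its number of oracle calls is

$$O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{\epsilon^3}+N_0\Big).$$

**Remark 2.** The bounds of Theorems 2 and 3 agree at $\epsilon=\sigma/\sqrt\kappa$. Under Assumption 6, for every $\epsilon\le\sigma$, they therefore give the complexity

$$O\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{\frac{\kappa\sigma^2}{\epsilon^2},\frac{\kappa^{3/2}\sigma}\epsilon\Big\}+N_0\Big).\tag{8}$$

### 5.3 Optimality

**Theorem 4.** Let $\kappa\ge8$ and $\sigma>0$. There are two instances with $\mathcal M=\mathcal Y=\mathbb R$ that satisfy Assumptions 1–6 with $\Delta_y=\Delta$ and have the following property. Any algorithm that returns an $\epsilon$-stationary point on both, using at most $N$ calls, has $N\ge\kappa^2\sigma^2/(64\epsilon^2)$.

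**Remark 3.** Zhang, Wu and Yang [10, Theorems 4.1 and 5.1] consider unconstrained Euclidean instances of arbitrary dimension with primal gap at most $\Delta$. Their algorithms are *zero-respecting*: queries and output use only coordinates revealed by earlier gradients. Our methods have this property when started at the origin.

They prove that there are universal $c_0,c_1>0$ such that, for $\kappa\ge8$ and $\epsilon^2\le c_0L\Delta$, finding an $\epsilon$-stationary point requires in the worst case:

- $\Omega(\kappa L\Delta\sigma^2\epsilon^{-4})$ calls under Assumption 5;
- a constant times the first term of (8) under Assumptions 5 and 6, provided $\epsilon\sigma\le c_1\sqrt\kappa L\Delta$.

If the last condition fails, the first term of (8) is $O(\kappa\sigma^2\epsilon^{-2})$, and Theorem 4 covers it. Hence, for $\kappa\ge8$, $\epsilon^2\le c_0L\Delta$ and $\epsilon\le\sigma$, Theorem 2 and (8) are optimal in this class of algorithms. The only gaps are universal constants and the additive warm-start cost $\sqrt\kappa\log(2+\Delta_y/\Delta)$.

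## 6 Conclusion

Under intrinsic smoothness assumptions, stochastic nonconvex-strongly-concave problems on a manifold can be solved at the optimal Euclidean sample complexity. With exact gradients a factor $\log(2\kappa)$ remains, and we do not know whether it can be removed without geometric assumptions. The results are theoretical. Unlike the methods of [1], ours use nested loops, and their numerical constants are large.

## Appendix A: Detailed Proofs

By induction over the finitely many queries, all moves, dual iterates and estimates have finite second moments. The values of $f$ and $\Phi$ grow at most quadratically in these quantities. All expectations below are therefore finite.

For a transition as in Section 5, write

$$d=d(s,y_0),\quad d_+=d(s_+,y_+),\quad q=g(s,y_0)+p,\quad q_+=g(s_+,y_+)+p_+.$$

**Proof of Proposition 1.** For a vector field $X$, define

$$\tilde\nabla_uX=\frac{d}{dt}\Big|_{t=0}\mathcal T_{tu}^{-1}X(R_x(tu)).$$

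This is linear in $u$ and $X$. It satisfies the Leibniz rule because $DR_x(0)$ is the identity, so it is a connection. It is compatible with the metric because $\mathcal T$ is isometric. Its geodesics therefore have constant speed, and they exist for all time by completeness. Let $\tilde R$ be its exponential map and $\tilde{\mathcal T}$ its parallel transport along geodesics.

Consider the curve $t\mapsto(\tilde R_x(tu),y+t(y'-y))$ on $[0,1]$, and express the gradient pair along it in a parallel frame. Letting the displacement in Assumption 1 tend to zero shows that the derivative of this pair has squared norm at most $L^2(\|u\|^2+\|y'-y\|^2)$. Integration gives Assumption 1 for $(\tilde R,\tilde{\mathcal T})$.

The velocity of the geodesic is parallel, so

$$\Big|\frac d{dt}f(\tilde R_x(tu),y)-\langle\operatorname{grad}_xf(x,y),u\rangle\Big|\le Lt\|u\|^2.$$

Integrating again gives Assumption 2. For Assumption 6, repeat the first argument with Fatou's lemma in the limit and Jensen's inequality in the integration. ∎

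**Proof of Lemma 1.** (a) The first bound follows by applying Assumption 1 to each move. The change in $f$ caused by move $i$ then differs from $\langle g(s,y),v_i\rangle$ by at most $\frac L2\|v_i\|^2+L\|v_i\|\sum_{j<i}\|v_j\|$. These errors sum to $\frac L2\ell^2$.

(b) Put $\bar g=g(s,y^*(s))$. For $y\in\mathcal Y$ and $r=\|y-y^*(s)\|$,

$$f(s\oplus u,y)\le\Phi(s)-\tfrac\mu2r^2+\langle\bar g,u\rangle+Lr\|u\|+\tfrac L2\|u\|^2\le\Phi(s)+\langle\bar g,u\rangle+\kappa L\|u\|^2.$$

Together with $\Phi(s\oplus u)\ge f(s\oplus u,y^*(s))$, this gives

$$-\tfrac L2\|u\|^2\le\Phi(s\oplus u)-\Phi(s)-\langle\bar g,u\rangle\le\kappa L\|u\|^2.$$

Hence $\Phi$ is differentiable and $g^*=\bar g$. The choice $u=-g^*/(2\kappa L)$ gives the first inequality. The second follows from $\|g^*-g(s,y)\|\le Lr$ and $\mu r^2\le2d(s,y)$. ∎

**Proof of Lemma 2.** Use $\Phi(s)\ge f(s,y_+)$, Assumption 2, and $\|g(s,y_+)-(q_+-p-\rho u)\|\le L\|u\|$. They give

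$$\Phi(s)\ge\Phi(s_+)-d_++\langle p-q_+,u\rangle+(\rho-\tfrac32L)\|u\|^2.\tag{9}$$

Since $\langle q_+,u\rangle\le\|q_+\|^2/(2\rho)+\frac\rho2\|u\|^2$, inequality (5) follows.

Strong concavity and Assumption 2 give

$$\Phi(s_+)-\tfrac\mu2\|y^\sharp-y_0\|^2\ge f(s_+,y_0)\ge\Phi(s)-d+\langle q-p,u\rangle-\tfrac L2\|u\|^2.$$

Adding this to (9), we obtain

$$(\rho-2L)\|u\|^2+\tfrac\mu2\|y^\sharp-y_0\|^2\le d+d_++\langle q_+-q,u\rangle\le2S+\tfrac\rho2\|u\|^2.$$

As $\rho/2-2L\ge\rho/4$, the first two bounds in (6) follow. Finally, $\mu\|y_+-y_0\|^2\le2\mu\|y^\sharp-y_0\|^2+4d_+\le12S$. ∎

**Proof of Lemma 3.** Put $\psi(v)=\langle p,v\rangle+\frac\rho2\|v\|^2$ and

$$F(v,y)=f(s,y)+\langle g(s,y),v\rangle+\psi(v).$$

For every $v\in\mathcal E$ we have

$$\begin{aligned}F(u,y^\sharp)&=\operatorname{avg}_t\big[F(u_t,y^\sharp)-\tfrac\rho2\|u_t-u\|^2\big],\\ F(u_t,y^\sharp)&\le F(u_t,y_t)+f(s_t,y^\sharp)-f(s_t,y_t)+L\ell_t^2,\\ F(u_t,y_t)&\le F(v,y_t)+\|r_t\|^2/(2\rho),\\ \operatorname{avg}_tF(v,y_t)&\le F(v,y_+)+L\|v\|^2.\end{aligned}$$

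The first and third relations hold because $F(\cdot,y)$ is quadratic with Hessian $\rho\,\mathrm{id}$, and $r_t$ is the gradient of $F(\cdot,y_t)$ at $u_t$. The second follows from Lemma 1(a). The fourth holds because $F(v,\cdot)$ is within $\frac L2\|v\|^2$ of the concave function $f(s\oplus v,\cdot)+\psi(v)$. Thus

$$F(u,y^\sharp)-F(v,y_+)\le Z+L\|v\|^2.$$

Choose $v=u-q_+/\rho$ and put $\beta=\|q_+\|/\rho$. Assumption 2 gives

$$F(u,y^\sharp)-F(u,y_+)\ge d_+-L\|u\|^2.$$

The gradient of $F(\cdot,y_+)$ at $u$ is within $L\|u\|$ of $q_+$, so

$$F(u,y_+)-F(v,y_+)\ge\|q_+\|^2/(2\rho)-L\|u\|\beta.$$

Combining the last three displays,

$$\Gamma_+\le Z+L\|u\|^2+L\|u\|\beta+L(\|u\|+\beta)^2\le Z+\tfrac72L\|u\|^2+\tfrac52L\beta^2.$$

Now use $\|u\|^2\le8S/\rho$, $\beta^2\le2S/\rho$ and $\rho\ge HL$. ∎

**Proof of Lemma 4.** Write $\phi=f(s_t,\cdot)$ and $h_t=\nabla\phi(w_t)$. Note that $y_t-w_t=\tau(z_t-z_{t-1})$. For every $y\in\mathcal Y$, smoothness and strong concavity give

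$$\begin{aligned}\phi(y_t)+\tfrac{L\tau^2}2\|z_t-z_{t-1}\|^2&\ge\phi(w_t)+\langle h_t,y_t-w_t\rangle\\&\ge(1-\tau)\phi(y_{t-1})+\tau\big[\phi(y)+\tfrac\mu2\|y-w_t\|^2+\langle h_t,z_t-y\rangle\big].\end{aligned}$$

The optimality condition of the projection and Young's inequality give

$$\langle h_t-\delta_t,y-z_t\rangle\le\frac{\|y-z_{t-1}\|^2-\|y-z_t\|^2-\|z_t-z_{t-1}\|^2}{2\eta},$$

$$\langle\delta_t,y-z_t\rangle\le\langle\delta_t,y-z_{t-1}\rangle+\eta\|\delta_t\|^2+\frac{\|z_t-z_{t-1}\|^2}{4\eta}.$$

Since $1/(4\eta)=L\tau$, it follows that

$$\begin{aligned}\phi(y)-\phi(y_t)\le{}&\frac{1-\tau}\tau[\phi(y_t)-\phi(y_{t-1})]+\frac{\|y-z_{t-1}\|^2-\|y-z_t\|^2}{2\eta}\\&+\langle\delta_t,y-z_{t-1}\rangle+\eta\|\delta_t\|^2-\frac\mu2\|y-w_t\|^2-\frac L{2\tau}\|y_t-w_t\|^2.\end{aligned}$$

This holds pathwise for all $y$, so we may take the random point $y=y^\sharp$ and average over $t$.

The vectors $\zeta_t=\delta_t-e_h$ are martingale differences, and $\mathbb E\langle\zeta_t,y_0-z_{t-1}\rangle=0$. Therefore

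$$\mathbb E\sum_t\langle\zeta_t,y^\sharp-z_{t-1}\rangle=\mathbb E\Big\langle\sum_t\zeta_t,\,y^\sharp-y_0\Big\rangle\le\frac\eta2\sum_t\mathbb E\|\delta_t\|^2+\frac{\mathbb E\|y^\sharp-y_0\|^2}{2\eta}.$$

After averaging, the total coefficient of $\|y^\sharp-y_0\|^2$ is $1/(\eta T)$. This is at most $4\mu/H$ under both rules. By (6), the term is at most $16S/H$. ∎

### A.1 Convergence Analysis of the Dy-RPRA and RPRA Algorithms

**Proof of Lemma 5.** For a block $I=\{a+1,\dots,b\}$ of level $j$, let $c=(a+b)/2$ if $j\ge1$, and $c=b$ if $j=0$. Define

$$D_I=g(o_I,y_b)-g(o_I,y_a),\qquad C_I=g(o_I,y_c)-g(o_I,y_a),\qquad n_I=-\lambda_jv_I-C_I.$$

Also put $n_\circ=\hat g(s,y_0)-g(s,y_0)$ and

$$V=\sum_I\|v_I\|^2,\qquad U=\sum_I\|n_I\|^2,\qquad Y=\sum_t\|y_t-w_t\|^2.$$

For $j\ge1$, the vector $n_I$ is a difference of two uncorrelated sampling errors. For $I=\{t\}$ it contains the further term $g(o_I,w_t)-g(o_I,y_t)$. Moreover, $\rho v_\circ=-q-n_\circ$. Hence

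$$\mathbb EU\le6T\varsigma^2+2L^2\mathbb EY,\qquad \mathbb E[d+\rho\|v_\circ\|^2]\le2\Gamma+\varsigma^2/\rho.\tag{10}$$

*Step 1: an inequality for each block.* Let

$$W_I=\sum_{t\in I}[f(s_t,y_t)-f(s_t,y_{t-1})]-[f(o_I,y_b)-f(o_I,y_a)],\qquad X_I=\frac{\|n_I\|^2}\gamma-\frac\gamma4\|v_I\|^2.$$

We prove by induction on $j$ that, for every $\alpha\in\mathcal E$,

$$W_I\le\langle D_I,\alpha\rangle+\frac{\lambda_j}2\|\alpha\|^2+\sum_{\text{blocks }B\subseteq I}X_B.\tag{11}$$

Write $v=v_I$ and $\alpha'=\alpha-v$. We first show that

$$\begin{aligned}W_I-\sum_{B\subsetneq I}X_B\le{}&\langle D_I,\alpha\rangle-\langle C_I,\alpha'\rangle+\frac{\lambda_j-\gamma}2(\|v\|^2+\|\alpha'\|^2)\\&+L\|v\|^2+2L\|v\|\|\alpha'\|.\end{aligned}\tag{12}$$

If $j=0$, Assumption 2 gives $W_I\le\langle D_I,v\rangle+L\|v\|^2$. Since $C_I=D_I$ and $\lambda_0\ge\gamma$, this implies (12).

If $j\ge1$, the definitions and Assumption 2 give

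$$\begin{aligned}W_I-W_{I'}-W_{I''}&=[f(o_I\oplus v,y_b)-f(o_I,y_b)]-[f(o_I\oplus v,y_c)-f(o_I,y_c)]\\&\le\langle D_I-C_I,v\rangle+L\|v\|^2.\end{aligned}$$

Apply (11) to $I'$ with the vector $v$, and to $I''$ with the vector $\alpha'$. We have $D_{I'}=C_I$, $\|D_{I''}-(D_I-C_I)\|\le2L\|v\|$ and $\lambda_{j-1}=\lambda_j-\gamma$. Adding the three inequalities gives (12).

Next, $-C_I=\lambda_jv+n_I$ implies

$$-\langle C_I,\alpha'\rangle\le\frac{\lambda_j}2(\|\alpha\|^2-\|v\|^2-\|\alpha'\|^2)+\frac{\|n_I\|^2}\gamma+\frac\gamma4\|\alpha'\|^2.$$

So the right side of (12) is at most

$$\langle D_I,\alpha\rangle+\frac{\lambda_j}2\|\alpha\|^2+\frac{\|n_I\|^2}\gamma-\Big(\frac\gamma2-2L\Big)\|v\|^2-\Big(\frac\gamma4-L\Big)\|\alpha'\|^2.$$

Since $\gamma\ge8L$, this proves (11).

For the root, Assumptions 1 and 2 and $f(s,y_T)\le\Phi(s)$ give

$$f(s\oplus v_\circ,y_T)-f(s\oplus v_\circ,y_0)\le d+\langle D_{\rm root},v_\circ\rangle+3L\|v_\circ\|^2.$$

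Adding (11) for the root, with $\alpha=-v_\circ$ and $\lambda_m=\rho$, yields

$$W\le d+\rho\|v_\circ\|^2+\frac U\gamma-\frac\gamma4V.\tag{13}$$

*Step 2: path lengths and residuals.* Fix $t$. Let $I_1,\dots,I_k$ be the blocks whose right half contains $t$, in order of decreasing level, followed by $\{t\}$. Then

$$s_t=s\oplus v_\circ\oplus v_{I_1}\oplus\dots\oplus v_{I_k}.$$

The indices of these blocks satisfy $a_1=0$, $a_{i+1}=c_i$ and $c_k=t$. Thus $g(s_t,y_t)-g(s,y_0)$ equals $\sum_iC_{I_i}$ plus the changes in $g$ caused by the moves. Those changes have total norm at most $L\ell_t$. By Lemma 1(a),

$$\Big\|g(s,y_t)-g(s,y_0)-\sum_iC_{I_i}\Big\|\le2L\ell_t.$$

Let $j_I$ be the level of $I$. We have $\rho v_\circ+g(s,y_0)+p=-n_\circ$ and $\rho v_I+C_I=(m-j_I)\gamma v_I-n_I$. As $2L\le\gamma$,

$$\|r_t\|\le\|n_\circ\|+2L\|v_\circ\|+\gamma\sum_{I\ni t}(m-j_I+1)\|v_I\|+\sum_{I\ni t}\|n_I\|.$$

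For any numbers $x_I\ge0$, Cauchy–Schwarz and $\sum_{i\ge0}(i+1)^22^{-i}=12$ give

$$\operatorname{avg}_t\Big(\sum_{I\ni t}(m-j_I+1)x_I\Big)^2\le12\operatorname{avg}_t\sum_{I\ni t}2^{m-j_I}x_I^2=12\sum_Ix_I^2.$$

Consequently,

$$\operatorname{avg}_t\ell_t^2\le2\|v_\circ\|^2+24V,\qquad \operatorname{avg}_t\|r_t\|^2\le4\big(\|n_\circ\|^2+4L^2\|v_\circ\|^2+12\gamma^2V+12U\big).$$

Since $\gamma^2\le L\rho$, we obtain

$$\operatorname{avg}_t\Big[L\ell_t^2+\frac{\|r_t\|^2}{2\rho}\Big]\le3L\|v_\circ\|^2+48LV+\frac{2\|n_\circ\|^2+24U}\rho.\tag{14}$$

*Step 3: contraction.* We have $\tau\le\frac12$ and $H\le\tau T<2H$, so $\frac1{4H}\le\frac{1-\tau}{\tau T}\le\frac1H$. Combine Lemma 4 for $e_h=0$ with (13) and (14). Using $3L\le\rho/H$ and $\frac1{H\gamma}+\frac{24}\rho\le\frac2{H^3L}$, we get

$$\mathbb EZ\le\mathbb E\Big[\frac{16S}H+\frac2H(d+\rho\|v_\circ\|^2)+\Big(48-\frac H{16}\Big)LV+\frac{2U}{H^3L}-\frac{LY}{4H}\Big]+\Big(\frac{3\sqrt\kappa}{4L}+\frac2\rho\Big)\varsigma^2.$$

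The coefficient of $V$ is negative. After (10) is inserted, the coefficient of $Y$ is $4L/H^3-L/(4H)<0$. Since $T<4H\sqrt\kappa$, the coefficient of $\varsigma^2$ is at most

$$\frac{3\sqrt\kappa}{4L}+\frac{48\sqrt\kappa}{H^2L}+\frac3\rho\le\frac{\sqrt\kappa}L.$$

So $\mathbb EZ\le\frac{20}H\mathbb ES+\sqrt\kappa\varsigma^2/L$, and Lemma 3 gives

$$\mathbb E\Gamma_+\le\frac{53}H(\Gamma+\mathbb E\Gamma_+)+\frac{\sqrt\kappa\varsigma^2}L.$$

Rearrange, using $53/H\le\theta/2\le1/2$ and $2\sqrt\kappa=1/\tau$. ∎

**Proof of Lemma 6.** Here $\tau=1$, $w_t=z_{t-1}$, $\ell_t=\|u_t\|$ and $r_t=g(s,y_t)-\hat g(s,w_t)$. Since $\frac{3\eta}2+\frac1\rho\le\frac1{2L}$ and $\frac{L^2}\rho\le\frac L2$, the hypothesis gives

$$\mathbb E\Big[\frac{3\eta}2\|\delta_t\|^2+\frac{\|r_t\|^2}{2\rho}\Big]\le\frac{\varsigma^2+\|e\|^2}{2L}+\mathbb E\Big[\frac L2\|y_t-w_t\|^2+\frac\mu{2H}(\|u_t\|^2+\|w_t-y_0\|^2)\Big].$$

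Young's inequality, the identity $\operatorname{avg}_t\|u_t\|^2=\|u\|^2+\operatorname{avg}_t\|u_t-u\|^2$, and (6) give

$$\frac\mu{2H}\|w_t-y_0\|^2\le\frac\mu H\|y^\sharp-w_t\|^2+\frac{4S}H,\qquad \langle e_h,y^\sharp-w_t\rangle\le\frac{\|e\|^2}\mu+\frac\mu4\|y^\sharp-w_t\|^2,$$

$$\operatorname{avg}_t\Big[\Big(L+\frac\mu{2H}\Big)\|u_t\|^2-\frac\rho2\|u_t-u\|^2\Big]\le2L\|u\|^2\le\frac{16S}H.$$

Insert these bounds into Lemmas 3 and 4. The term $W$ has coefficient zero. The two negative terms in Lemma 4 absorb all terms in $\|y_t-w_t\|^2$ and $\|y^\sharp-w_t\|^2$. What remains is

$$\mathbb E\Gamma_+\le\frac{69}H(\Gamma+\mathbb E\Gamma_+)+\frac{\varsigma^2}{2L}+\frac{3\|e\|^2}{2\mu}.$$

Rearrange, using $69/H\le\theta/2$. ∎

The outer loop is analyzed once for all three methods. For the descent phase, put

$$\Gamma_k=\Gamma_{\rho_k}(s^k,y^k,0),\qquad \Gamma_k^+=\Gamma_{\rho_k}(s^{k+1},y^{k+1},\rho_ku^k),$$

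$$\Sigma=\sum_{k=0}^{2K}\mathbb E\Gamma_k,\qquad \Sigma^+=\sum_{k=0}^{2K-1}\mathbb E\Gamma_k^+.$$

**Lemma 7.** The warm start and the refinement together cost $O(N_0+T\log2\kappa)$ calls. The output is $\epsilon$-stationary whenever

$$\Sigma^+\le\Sigma/24+4K\nu.\tag{15}$$

*Proof.* Suppose that the input of Refine has expected Lyapunov value at most $A$. By (7) and induction, its expected value after $j$ steps is at most $A4^{-j}$. By (2), Refine costs $O(JT+4^J\sigma^2/(\mu A))$ if $J\ge1$, and nothing if $J=0$.

*Warm start.* The function $(x,y)\mapsto f(x^{\rm in},y)$ satisfies our assumptions, and its Lyapunov function at $p=0$ is the dual gap. So $\mathbb Ed(s^0,y^0)\le\Delta$. The cost is

$$O\big(\sqrt\kappa\log(2+\Delta_y/\Delta)+\sigma^2/(\mu\Delta)\big)=O(N_0).$$

Lemma 1(b) gives $\|g(s^0,y^0)\|^2\le8\kappa L\Delta+4\kappa L\,d(s^0,y^0)$. Since $\rho_0\ge8\kappa L$, we get $\mathbb E\Gamma_0\le2\Delta$.

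*Descent.* From $\rho_{k+1}\ge\rho_k/2$, and then (5) with $p=0$,

$$\Gamma_{k+1}\le4\Gamma_k^++2\rho_k\|u^k\|^2\le12\Gamma_k^++8(\Phi(s^k)-\Phi(s^{k+1})).$$

Summing gives $\Sigma\le10\Delta+12\Sigma^+$. By (15) and $K\nu\ge\Delta$,

$$\Sigma\le20\Delta+96K\nu\le116K\nu.$$

Thus $\mathbb E\Gamma_{\hat k}\le A:=116\nu$. Also $\rho_{\hat k}=\rho_*$, because $\hat k>\log_2\kappa$.

*Refinement.* Let $(s_{(j)},y_{(j)},p_{(j)})$ be the triples of this phase. By (6),

$$\mathbb E\|p_{(j)}-p_{(j-1)}\|^2\le8\rho_*A(4^{1-j}+4^{-j})=40\rho_*A4^{-j}.$$

Since $p_{(0)}=0$, Minkowski's inequality gives $\mathbb E\|p_{(J)}\|^2\le40\rho_*A$. By Lemma 1(b),

$$\|\operatorname{grad}\Phi(\hat x)\|\le\sqrt{2\kappa L\,d(s_{(J)},y_{(J)})}+\|g(s_{(J)},y_{(J)})+p_{(J)}\|+\|p_{(J)}\|.$$

As $\kappa L4^{-J}\le\rho_*$, each of the first two terms has second moment at most $2\rho_*A$. Therefore

$$\mathbb E\|\operatorname{grad}\Phi(\hat x)\|^2\le(2\sqrt2+\sqrt{40})^2\rho_*A\le84\cdot116\,\epsilon^2/H\le\epsilon^2.$$

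If $J\ge1$, then $4^J\le4\kappa L/\rho_*$. This phase thus costs $O(T\log2\kappa+\kappa^2\sigma^2/\epsilon^2)$. ∎

**Proof of Theorem 1.** By (7), $\Sigma^+\le\theta\Sigma+2K\nu$, so (15) holds. Here $T=O(\sqrt\kappa)$ and $\rho_*=O(L\log2\kappa)$. Since $L\Delta\ge\epsilon^2$, we have $K=O(L\Delta\epsilon^{-2}\log2\kappa)$. By (2), each of the $2K$ descent steps costs $O(\sqrt\kappa+\kappa\sigma^2\epsilon^{-2}\log2\kappa)$. Adding the cost in Lemma 7 gives the claim. ∎

**Proof of Theorem 2.** Again (7) gives (15). Now $T=O(\kappa)$, $\rho_*=HL$ and $K=O(L\Delta\epsilon^{-2}+\log2\kappa)$. Since $\sigma\ge\epsilon$, each descent step costs $O(\kappa\sigma^2\epsilon^{-2})$. Both $\kappa\sigma^2\epsilon^{-2}\log2\kappa$ and $T\log2\kappa$ are $O(N_0)$, so Lemma 7 gives the claim. ∎

### A.2 Convergence Analysis of the VR-RPRA Algorithm

**Proof of Theorem 3.** Let $e^k=G(s^k,y^k)-\bar G^k$. By Assumption 6 and $L^2/B_3\le\mu L/H$, estimator (4) satisfies the hypothesis of Lemma 6 with $e=e^k$ and $\varsigma=0$. Hence

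$$\Sigma^+\le\theta\Sigma+\frac3\mu\sum_{k=0}^{2K-1}\mathbb E\|e^k\|^2.$$

Between multiples of $P$, the increments of $e^k$ are martingale differences. Since $s^{i+1}=s^i\oplus u^i$, Assumptions 5 and 6 give

$$\mathbb E\|e^k\|^2\le\frac{\sigma^2}{B_1}+\frac{L^2}{B_2}\sum_{i=P\lfloor k/P\rfloor}^{k-1}\mathbb E\big[\|u^i\|^2+\|y^{i+1}-y^i\|^2\big].$$

By (6), the bracket is at most $13(\Gamma_i+\Gamma_i^+)/\mu$. Each $i$ occurs for at most $P$ values of $k$, so

$$\frac3\mu\sum_k\mathbb E\|e^k\|^2\le\frac{6K\sigma^2}{\mu B_1}+\frac{39\kappa^2P}{B_2}(\Sigma+\Sigma^+)\le2K\nu+\theta(\Sigma+\Sigma^+).$$

It follows that $\Sigma^+\le\frac2{63}\Sigma+\frac{128}{63}K\nu$, which implies (15).

The descent phase uses at most

$$(2K/P+1)B_1+2K(2B_2+4TB_3)$$

calls. Since $\sigma/\epsilon\ge\sqrt\kappa$, each of $B_1/P$, $B_2$ and $TB_3$ is $O(\kappa^{3/2}\sigma/\epsilon)$. Also $B_1=O(\kappa\sigma^2/\epsilon^2)$ and $K=O(L\Delta\epsilon^{-2}+\log2\kappa)$. Finally, $\kappa^{3/2}(\sigma/\epsilon)\log2\kappa$ and $T\log2\kappa$ are $O(N_0)$. Lemma 7 completes the proof. ∎

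### A.3 The Lower Bound

**Proof of Theorem 4.** We use Le Cam's two-point method. Let $a=4\epsilon/\kappa$, start at $(0,0)$, and set

$$f(x,y;\xi)=\Big(\frac L2x-\xi\Big)y-\frac\mu2y^2,\qquad \xi\sim\mathcal N(\pm a,\sigma^2).$$

The Hessian does not depend on $\xi$ and has norm at most $L/2+\mu\le L$. The primal functions are $\Phi_\pm(x)=(Lx/2\mp a)^2/(2\mu)$. Both initial gaps equal $a^2/(2\mu)=8\epsilon^2/(\kappa L)\le\Delta$. Thus Assumptions 1–6 hold.

If $\pm x\le0$, then $|\Phi_\pm'(x)|\ge\kappa a/2=2\epsilon$. An output that is $\epsilon$-stationary on both instances therefore satisfies

$$\mathbb P_+(\hat x>0)\ge\tfrac34,\qquad \mathbb P_-(\hat x>0)\le\tfrac14.$$

The output is a function of the algorithm's own randomness and at most $N$ independent draws of $\xi$. The two laws of these draws have Kullback–Leibler divergence $2Na^2/\sigma^2$. Pinsker's inequality gives $\frac12\le\sqrt N\,a/\sigma$, that is, $N\ge\kappa^2\sigma^2/(64\epsilon^2)$. ∎
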